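# Learner–Jammer Scheduling for Over-the-Air Federated Learning against Multi-Antenna Adversaries: Tight Approximation and a Sharp Participation Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated learning (OTA-FL) can be protected by letting some devices jam while the others upload gradients. We determine how well these roles can be assigned against $L$ non-colluding adversaries with known channels and arbitrarily many antennas. The setting is aligned analog transmission with independent, power-controlled Gaussian jamming, under per-round privacy and security constraints on the uplink. First, we give a polynomial-time scheduler that halves the signal amplitude, meets every constraint with probability one, and is within a factor $O(1+\lambda\log 2L)$ of the optimal cost. Here $\lambda$ bounds the ratio of a device's jamming power to the noise power it would need to protect its own gradient. The factor does not depend on the numbers of devices or antennas. It matches the gap of our semidefinite relaxation, and for $\lambda=1$ it is NP-hard to achieve $(1-\varepsilon)\ln L$. Second, consider one adversary and a common security level $\theta$. If every device has leverage at most $\delta<1-\theta$, there is an always-secure schedule in which each device jams with probability at most $\sin^2(\arcsin\sqrt\delta+\arcsin\sqrt\theta)$. Large i.i.d. Gaussian channels show that this is optimal. Both results follow from a one-sided matrix sampling theorem that has no failure probability and whose loss is logarithmic in the rank of the summands, whatever their dimension.**

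***Index Terms*—Federated learning, differential privacy (DP), mean squared error security (MSE-security), device scheduling, spectral sparsification.**

## I. Introduction

In OTA-FL, devices send analog gradients at the same time and the channel adds them [2]. Noise in the received signal can provide DP against a curious base station (BS) [3], [4], and it can keep the estimation error of an eavesdropper high [5]. Yan et al. [1] pursued both goals by dividing the devices into *learners* and Gaussian *jammers*. They considered a single-antenna BS and one single-antenna eavesdropper with a known channel. Their jammers are chosen by local updates or successive removal, with no approximation guarantee.

Extra antennas change the problem, because an adversary can steer a null toward the jammers. The resulting privacy loss was studied in [6], where artificial noise is designed by alternating optimization. The schemes of [7], [8] instead use noise that is correlated across devices. For independent jammers, two basic questions remain. How close to the best assignment of roles can an efficient scheduler come? What fraction of the devices must jam, and can this duty be shared so that no dataset is left out of training?

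Both questions concern sums of positive semidefinite (PSD) matrices, and the standard tools answer them only in part. Independent sampling with the matrix Chernoff bound [9] loses the logarithm of the total number of antennas and can fail in any round. Barrier and interlacing methods [10], [11] remove this logarithm for rank-one summands, which correspond to one adversary. The higher-rank extension in [12] is governed by the trace, so its loss is linear in the number of adversaries. The efficient rank-one rounding algorithms of [13], [14] have an additive error that grows with the dimension. A multiplicative version for vectors of small leverage is derived nonconstructively in [14]. Finally, the subset-selection bound of [15] produces one good set of jammers, but it does not control how often a given device is excluded.

Our sampler builds on the online barrier method of Cohen, Musco and Pachocki [16], who made quadratic forms of an inverse matrix into supermartingales in the rank-one case. Powers of an inverse matrix were used as potentials in [17]. The ingredients added here are a separate Schatten-norm potential for each summand and a sampling rule that is exact for all of them at once.

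### A. Contributions

- ***A sampling theorem.*** Theorem 1 rounds fractional weights on PSD matrices to zeros and ones. A prescribed spectral lower bound holds surely, and each rounding probability is bounded individually. For rank $L$ the loss is $O(\log 2L)$, and for rank one the constant is optimal.
- ***Tight approximation of the best schedule.*** After halving the amplitude, Theorem 2 approximates every randomized schedule, device by device, within $O(1+\lambda\log 2L)$. Theorem 3 gives a matching relaxation gap for all $\lambda$ and matching NP-hardness for $\lambda=1$.
- ***A sharp participation law.*** For one adversary and a common security level, Theorems 4 and 5 give the exact asymptotic worst-case fraction of jammers. When the leverages are uniformly bounded, the duty can be shared equally, so the aggregate is unbiased.
- ***Passive eavesdroppers.*** If a channel is only known to lie in a given set, a covering number of that set replaces $L$, at the price of one more halving. This addresses a case left open in [1].

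Optimality is always meant within the transmission model of Section II. We make no claim about coded or correlated jamming.

## II. System Model and Preliminaries

All quantities are real. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_k=(\operatorname{tr}X^k)^{1/k}$ for a PSD matrix $X$. Define

$$c_L=\min_{k\in\{1,2,\dots\}}kL^{1/k}.$$

Then $c_1=1$, and $c_L\le e\lceil\ln L\rceil$ for $L\ge2$.

### A. Jamming-aided OTA-FL

*1) Learners and jammers:* There are $N$ devices. Device $n$ has a gradient $g_n\in\mathbb R^d$ with $\|g_n\|\le G$, a power budget $P_n$, and a gain $h_n>0$ to the output of the BS's fixed combiner.

A *schedule* is a pair $(\mathcal K,s)$, where $\mathcal K$ is the set of learners and $s\in[0,1]^N$ vanishes on $\mathcal K$. A learner sends $\varphi g_n/h_n$, where $\varphi>0$ is the common amplitude. Any other device sends $\sqrt{s_nP_n}\,e_n$, with independent $e_n\sim\mathcal N(0,I_d/d)$. The BS obtains

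$$r=\varphi\sum_{n\in\mathcal K}g_n+\sum_n h_n\sqrt{s_nP_n}\,e_n+r_B,\tag{1}$$

where $r_B\sim\mathcal N(0,\sigma_B^2I_d/d)$. The power budget of a learner requires

$$\eta_n:=\frac{\varphi^2G^2}{h_n^2P_n}\le1.$$

This is the unbiased-aggregation design of [1], with power control added for the jammers. The schedule may be random. It is public and independent of the data.

*2) Threat model:* There are $L$ adversaries, one of which may be the BS with all of its antennas. Adversaries that collude are counted as one. They observe the uplink and know the channels and the schedule, but not the jamming sequences.

Adversary $l$ has $M_l$ antennas, channel vectors $h_{n,l}\in\mathbb R^{M_l}$, and noise variance $\sigma_l^2>0$ per antenna and channel use. Put

$$a_{n,l}=\sqrt{P_n/d}\;h_{n,l},\qquad A_{n,l}=a_{n,l}a_{n,l}^{\mathrm T},\qquad C_l(s)=\sigma_l^2I+\sum_ns_nA_{n,l}.$$

In channel use $i$, this adversary receives

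$$\sum_{n\in\mathcal K}\frac{\sqrt{d\eta_n}}{G}\,g_{n,i}\,a_{n,l}+\mathcal N(0,C_l(s)),\tag{2}$$

with noise that is independent over $i$.

### B. Differential Privacy and MSE-Security

**Definition 1.** *Gaussian DP [18]: Learner $n$ is $\mu_n$-private against an adversary if, with the other gradients fixed, testing between any two admissible values of $g_n$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu_n,1)$.*

This implies $(\epsilon,\zeta)$-DP along an explicit curve [18]. We require it against every adversary. The next definition is a version of the MSE-security of [1], [5] that does not fix a prior.

**Definition 2.** *MSE-security: A schedule is secure against adversary $l$ at levels $\nu_{n,l}\ge0$ if the following holds for every prior on the gradients and every bounded function of them. The adversary's minimum MSE is at least that of an observer who sees $g_n+\mathcal N(0,\nu_{n,l}I_d)$ for each $n\in\mathcal K$, with independent noises.*

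## III. Theoretical Analysis

### A. Privacy and security analysis

Define

$$\lambda_n=\frac{\mu_n^2}{4d\eta_n},\qquad v_{n,l}=\frac{d\eta_n\nu_{n,l}}{G^2},\qquad\lambda=\max_n\lambda_n.$$

**Lemma 1.** *The privacy and security requirements against adversary $l$ are equivalent, respectively, to*

$$A_{n,l}\preceq\lambda_nC_l(s)\quad\text{for all }n\in\mathcal K,\tag{3}$$

$$\sum_{n\in\mathcal K}v_{n,l}A_{n,l}\preceq C_l(s).\tag{4}$$

*Proof:* See Appendix A. ■

We call a schedule *safe at $\varphi$* if $\eta_n\le1$ on $\mathcal K$ and (3), (4) hold for all $l$. Replacing $\varphi$ by $\varphi/b$ multiplies each $\lambda_n$ by $b^2$ and divides each $v_{n,l}$ by $b^2$.

The number $\lambda_n$ is the full jamming variance $P_n/d$ divided by the variance $4\eta_nP_n/\mu_n^2$ that device $n$ would need to protect its own upload. Thus $\lambda_n\le1$ whenever $\eta_n\ge\mu_n^2/(4d)$.

### B. Sampling analysis

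Algorithm 1 visits the devices once. It maintains a matrix $H_n$ that measures the remaining spectral slack, and it favors a device when the slack is small in that device's directions.

---

**Algorithm 1** Sequential sampler

**Input:** $H_0\succ0$, PSD matrices $A_1,\dots,A_N$, a vector $x\in[0,1]^N$, and an integer $k\ge1$.
**Output:** $y\in\{0,1\}^N$.

For $n=1,\dots,N$:

1. Compute $\beta_n=\|H_{n-1}^{-1/2}A_nH_{n-1}^{-1/2}\|$.
2. Set $p_n=\min\{1,\;x_n+kx_n(1-x_n)\beta_n\}$.
3. Draw $y_n\sim\mathrm{Bernoulli}(p_n)$.
4. Set $H_n=H_{n-1}+(y_n-x_n)A_n$.

---

Its analysis rests on a comparison between a matrix potential and a scalar function.

**Lemma 2.** *Let $H\succ0$ and $A\succeq0$, with $\beta=\|H^{-1/2}AH^{-1/2}\|>0$. For any matrix $B$ and integer $k\ge1$, let*

$$u(t)=\operatorname{tr}\big[(B^{\mathrm T}(H+tA)^{-1}B)^k\big],\qquad t>-1/\beta.$$

*Then $u$ is nonincreasing, and*

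$$u(t)-u(0)\le\frac{|u'(0)|}{k\beta}\Big[(1+\beta t)^{-k}-1\Big].\tag{5}$$

*Proof:* See Appendix B. ■

**Theorem 1.** *With probability one, Algorithm 1 is well defined and*

$$H_0+\sum_n(y_n-x_n)A_n\succ0.\tag{6}$$

*For every $n$,*

$$\Pr(y_n=1)\le q_n:=x_n+kx_n(1-x_n)\big\|H_0^{-1/2}A_nH_0^{-1/2}\big\|_k.\tag{7}$$

*In particular, if every $A_n$ has rank at most $L$ and $k$ attains $c_L$, then*

$$q_n\le x_n+c_L\,x_n(1-x_n)\big\|H_0^{-1/2}A_nH_0^{-1/2}\big\|.\tag{8}$$

*Given weights $w_n\ge0$, a deterministic polynomial-time variant finds $y$ that satisfies (6) and $\sum_nw_ny_n\le\sum_nw_nq_n$.*

*Proof:* See Appendix C. ■

**Remark 1.** The choice $k=1$ gives a trace bound. The choice $k\approx\ln L$ gives an operator-norm bound of Chernoff type, with the rank in place of the dimension. The conclusion is one-sided, so it does not give a Kadison–Singer partition. One side is all that (3) and (4) require.

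In what follows, we apply Theorem 1 to the block-diagonal matrices

$$A_n=\bigoplus_{l=1}^LA_{n,l}.$$

Their rank is at most $L$, however many antennas the adversaries have.

## IV. Optimization of the Schedule

The objective of the unbiased design in [1] increases with the number of non-learners and with the jamming power at the BS. We allow arbitrary costs $w_n,w_n'\ge0$ for these two effects. For a given $\varphi$, the problem is to choose a distribution over schedules:

$$\begin{aligned}\mathbf{P1}.\quad&\min\ \sum_n\big(w_n\Pr(n\notin\mathcal K)+w_n'\,\mathbb E s_n\big)\\&\ \text{s.t. }(\mathcal K,s)\text{ is safe at }\varphi\text{ with probability one.}\end{aligned}$$

### A. Semidefinite relaxation and rounding

Write $z_n=\Pr(n\in\mathcal K)$ and $x_n=\mathbb Es_n$. Taking expectations in (3) and (4) shows that every feasible point of **P1** gives a feasible point, with the same cost, of

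$$\begin{aligned}\mathbf{P2}.\quad&\min_{z,x\ge0}\ \sum_n\big(w_n(1-z_n)+w_n'x_n\big)\\&\ \text{s.t. }z_n+x_n\le1,\quad z_n=0\text{ if }\eta_n>1,\\&\qquad z_nA_{n,l}\preceq\lambda_nC_l(x)\quad\text{for all }n,l,\\&\qquad\textstyle\sum_nz_nv_{n,l}A_{n,l}\preceq C_l(x)\quad\text{for all }l.\end{aligned}$$

This is a semidefinite program. Running times below count real arithmetic operations and suppress the numerical accuracy to which it is solved.

The privacy constraint in **P2** bounds exactly the norm that appears in (8). This is why the rounding loss can be made multiplicative.

---

**Algorithm 2** Learner–jammer scheduler

**Input:** A feasible point $(z,x)$ of **P2**.

1. Let $\mathcal R=\{n:z_n\ge1/2\}$.
2. Run Algorithm 1 on $(A_n,x_n)_{n\in\mathcal R}$, with $H_0=\frac12\bigoplus_lC_l(x)$ and with $k$ attaining $c_L$.
3. Set $s_n=y_n$ for $n\in\mathcal R$, and $s_n=x_n$ for $n\notin\mathcal R$.
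4. Set $\mathcal K=\{n\in\mathcal R:y_n=0\}$.

---

**Theorem 2.** *Let $\rho_n=1+4c_L\lambda_n$, with $\lambda_n$ evaluated at $\varphi$. The output of Algorithm 2 is safe at $\varphi/2$ with probability one. Every device satisfies*

$$\Pr(n\notin\mathcal K)\le\max\{2,\rho_n\}(1-z_n),\qquad\mathbb Es_n\le\rho_nx_n.\tag{9}$$

*Moreover, a deterministic polynomial-time algorithm finds a schedule that is safe at $\varphi/2$ and costs at most $\max\{2,1+4c_L\lambda\}$ times the optimum of **P1** at $\varphi$.*

*Proof:* The matrix in (6) equals $\bigoplus_l\big(C_l(s)-\frac12C_l(x)\big)$. Hence $C_l(s)\succeq\frac12C_l(x)$ for every $l$.

Every learner has $z_n\ge1/2$, so it meets its power budget. The constraints of **P2** give

$$A_{n,l}\preceq2\lambda_nC_l(x)\preceq4\lambda_nC_l(s)\quad(n\in\mathcal K),$$

$$\sum_{n\in\mathcal K}v_{n,l}A_{n,l}\preceq2C_l(x)\preceq4C_l(s).$$

These are (3) and (4) at amplitude $\varphi/2$.

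For $n\in\mathcal R$, we have $A_n\preceq4\lambda_nH_0$. By (8),

$$\Pr(n\notin\mathcal K)=\mathbb Es_n\le\rho_nx_n\le\rho_n(1-z_n).$$

For $n\notin\mathcal R$, we have $s_n=x_n$ and $1<2(1-z_n)$. This proves (9).

For the last claim, solve **P2** and use the deterministic variant of Theorem 1 with weights $w_n+w_n'$. ■

The marginals of any safe randomized schedule are feasible for **P2**. Thus (9) is a comparison with every competing schedule, for all devices at once. With one BS, one eavesdropper and $\lambda\le1$, the factor is at most $9$ for any numbers of antennas.

### B. Tightness

**Theorem 3.** *Fix $b\ge1$ and $\varepsilon\in(0,1)$, and let the cost be the number of non-learners. The following hold even for single-antenna adversaries and without security constraints.*

*(a) For every $\lambda>0$ and $m\ge1$, there is an instance with all $\lambda_n=\lambda$ and $L=\binom{2m}{m}$ in which every schedule that is safe at $\varphi/b$ costs more than $\frac12(1+\lambda\log_4L)$ times the optimum of **P2** at $\varphi$.*

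*(b) When all $\lambda_n=1$, it is NP-hard to find a schedule that is safe at $\varphi/b$ and costs at most $(1-\varepsilon)\ln L$ times the optimum of **P1** at $\varphi$.*

*Proof:* See Appendix D. ■

So the worst-case gap of **P2** has order $1+\lambda\log L$. For $\lambda\le1$, with a constant amplitude reduction allowed, the best worst-case polynomial-time factor has order $\log L$ unless P = NP.

## V. A Sharp Participation Law

In this section, every device satisfies $\eta_n\le1$ and every non-learner jams at full power. The security coefficients have a common value $v_{n,l}=\theta/(1-\theta)$, where $0<\theta<1$. Then (4) becomes

$$C_l(s)\succeq\theta\,C_l(\mathbf 1)\quad\text{for all }l.\tag{10}$$

We call such a schedule *$\theta$-secure*. After any receive beamformer, it retains a fraction $\theta$ of the noise that the adversary would face if all devices jammed.

The *leverage* of device $n$ at adversary $l$ is

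$$\delta_{n,l}=a_{n,l}^{\mathrm T}C_l(\mathbf 1)^{-1}a_{n,l}.$$

It satisfies $\sum_n\delta_{n,l}\le M_l$. A $\theta$-secure schedule also satisfies the privacy constraint (3) whenever $\lambda_n\ge\max_l\delta_{n,l}/\theta$.

For $\delta>0$ with $\delta+\theta<1$, define

$$f(\delta,\theta)=\Big(\sqrt{\theta(1-\delta)}+\sqrt{\delta(1-\theta)}\Big)^2=\sin^2\big(\arcsin\sqrt\delta+\arcsin\sqrt\theta\big)<1.$$

### A. Achievability and converse

**Theorem 4.** *In each case below, a schedule that is $\theta$-secure with probability one can be sampled in polynomial time.*

*(a) If all $\delta_{n,l}\le\delta$ and $c_L\delta+\theta<1$, each device jams with probability at most $f(c_L\delta,\theta)$.*

*(b) If $L=1$ and the adversary has $M<(1-\theta)N$ antennas, then for any channel the expected number of jammers is at most $Nf(M/N,\theta)$.*

*Proof:* Let $D=c_L\delta$ in case (a) and $D=M/N$ in case (b). Put

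$$\epsilon_0=\sqrt{\frac{D\theta(1-\theta)}{1-D}}.$$

Since $D+\theta<1$, we have $\epsilon_0<1-\theta$. Run Algorithm 1 with $x_n=\bar x:=\theta+\epsilon_0$ and $H_0=\epsilon_0\bigoplus_lC_l(\mathbf 1)$, and set $s=y$. Block $l$ of (6) reads

$$\epsilon_0\sigma_l^2I+\sum_n(y_n-\theta)A_{n,l}\succ0.$$

Adding $(1-\theta-\epsilon_0)\sigma_l^2I$ gives (10).

By (8), device $n$ jams with probability at most

$$\bar x+\bar x(1-\bar x)\,\frac{c_L\max_l\delta_{n,l}}{\epsilon_0}.$$

In case (a), each of these numbers is at most $\bar x+\bar x(1-\bar x)D/\epsilon_0$. In case (b), their average is at most the same quantity. Finally,

$$\bar x+\frac{\bar x(1-\bar x)D}{\epsilon_0}=\theta+D-2D\theta+(1-D)\epsilon_0+\frac{D\theta(1-\theta)}{\epsilon_0}=f(D,\theta).\qquad■$$

The existence of one set of essentially the size in (b) is due to Xie and Xu [15], who used interlacing polynomials. Part (a) attains the same constant for every device individually, and it extends to many adversaries. For example, with one adversary, $\delta=0.01$ and $\theta=0.1$, no device jams with probability above $0.168$.

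**Theorem 5.** *Let $L=1$, let the vectors $a_{n,1}\in\mathbb R^M$ have i.i.d. standard Gaussian entries, and fix the noise variance. Suppose that $N\to\infty$ and $M/N\to\alpha\in(0,1-\theta)$. For each $\varepsilon>0$, with probability tending to one, all leverages are at most $\alpha+\varepsilon$ and every $\theta$-secure schedule has at least $(f(\alpha,\theta)-\varepsilon)N$ jammers.*

*Proof:* See Appendix E. ■

Hence both parts of Theorem 4 are sharp for $L=1$. The i.i.d. Gaussian channel is asymptotically the least favorable one, and on it the jamming duty can be shared equally at no asymptotic cost.

### B. Convergence analysis

Assume the hypotheses of Theorem 4(a), and let $q=f(c_L\delta,\theta)$. Turning a learner into a jammer preserves (10). We can therefore retain learner $n$ with probability $(1-q)/\Pr(n\in\mathcal K)$, so that every device learns with probability exactly $1-q$. These retention probabilities can be estimated by simulation, and an error in them cannot violate security.

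**Corollary 1.** *Let $\mathcal L=\frac1N\sum_n\mathcal L_n$ be $\Lambda$-smooth and bounded below, with $g_n=\nabla\mathcal L_n(m^t)$ and $\|g_n\|\le G$. Draw the above schedule afresh in each round, and update*

$$m^{t+1}=m^t-\frac{\tau\,r^t}{(1-q)N\varphi},\qquad0<\tau\le1/\Lambda.$$

*Then every round is $\theta$-secure, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(m^t)\|^2\le\frac{2(\mathcal L(m^0)-\inf\mathcal L)}{\tau T}+\tau\Lambda V,$$

*where*

$$V=\frac{qG^2}{1-q}+\frac{\sigma_B^2+q\sum_nh_n^2P_n}{(1-q)^2N^2\varphi^2}.$$

*Proof:* By (1), the scaled signal is an unbiased estimate of $\nabla\mathcal L(m^t)$. Convexity of the squared norm bounds the variance due to scheduling by

$$\frac{G^2}{N}\sum_n\mathbb E\Big(\frac{\mathbb 1\{n\in\mathcal K\}}{1-q}-1\Big)^2=\frac{qG^2}{1-q}.$$

The conditionally centered noise contributes the second term of $V$. As in [20], smoothness then gives

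$$\mathbb E\mathcal L(m^{t+1})\le\mathbb E\mathcal L(m^t)-\frac\tau2\mathbb E\|\nabla\mathcal L(m^t)\|^2+\frac{\tau^2\Lambda V}{2}.$$

Summing over $t$ proves the claim. ■

With $\tau\propto T^{-1/2}$, the bound tends to zero. The scheduling term $4(1-|\mathcal K|/N)^2G^2$, which persists in the bounds of [1], is absent. Privacy loss still accumulates over rounds by composition.

## VI. Extension to Passive Eavesdroppers

Suppose that the matrix $\mathbf A=[a_1,\dots,a_N]$ of one adversary is only known to lie in a set $\mathcal U$. Let $\sigma^2$ be its noise variance, let $v_n$ be its security coefficients, and put

$$\omega=\max_n\max\{1,1/\lambda_n,v_n\}.$$

**Corollary 2.** *Replace this adversary by finitely many members of $\mathcal U$ that approximate every member within $\sigma/(2\sqrt\omega)$ in operator norm. Let $L$ be the resulting total number of adversaries. Then Theorem 2 holds against all of $\mathcal U$, with $\varphi/4$ in place of $\varphi/2$.*

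*Proof:* A schedule that is safe against $\mathcal U$ is safe against the finite subset, so **P2** remains a relaxation. For the output schedule, write

$$|\xi|_{\mathbf A}^2=\sigma^2\|\xi\|^2+\sum_ns_n(a_n^{\mathrm T}\xi)^2.$$

At amplitude $\varphi/2$, each of (3) and (4) has the form $\|E\mathbf A^{\mathrm T}\xi\|\le|\xi|_{\mathbf A}$ for all $\xi$, where $E$ is diagonal and $\|E\|\le\sqrt\omega$. Let $\mathbf A'$ be the approximant of $\mathbf A\in\mathcal U$. Two uses of the triangle inequality give

$$\|E\mathbf A^{\mathrm T}\xi\|\le|\xi|_{\mathbf A'}+\tfrac12\sigma\|\xi\|\le|\xi|_{\mathbf A}+\sigma\|\xi\|\le2|\xi|_{\mathbf A}.$$

Halving the amplitude again removes the factor $2$. ■

For example, let $\mathcal U$ be the image of $[0,1]^p$ under a map that is $\Gamma$-Lipschitz from the maximum norm to the operator norm. The parameters may describe the position and orientation of an array. Then $\lceil\Gamma\sqrt\omega/\sigma\rceil^p$ points suffice. The approximation factor grows only with the logarithm of this number, although the running time is polynomial in the number itself.

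## VII. Conclusion

For aligned analog transmission with independent Gaussian jamming, learner–jammer scheduling can be approximated within $O(1+\lambda\log 2L)$ after halving the amplitude, for any numbers of antennas. The logarithm is unavoidable. Against one adversary at a common security level, the worst-case fraction of jammers obeys an exact asymptotic law, and bounded leverages allow that fraction to be shared equally. The guarantees hold in every round and concern the uplink only. It remains open whether a stronger relaxation can reduce the dependence on large $\lambda$, and whether the amplitude reduction can be made smaller.

## Appendix A: Proof of Lemma 1

Drop the index $l$, and put $b_n=\sqrt{d\eta_n}\,a_n/G$ and $C=C(s)$.

Changing $g_n$ by $\Delta$ shifts the Gaussian observation (2) by Mahalanobis distance $\|\Delta\|(b_n^{\mathrm T}C^{-1}b_n)^{1/2}$. The largest value of $\|\Delta\|$ is $2G$. Thus $\mu_n$-privacy is equivalent to $4d\eta_n\,a_n^{\mathrm T}C^{-1}a_n\le\mu_n^2$, which is (3).

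Condition (4) says that $\sum_{n\in\mathcal K}\nu_nb_nb_n^{\mathrm T}\preceq C$. If it holds, the reference observer can simulate (2). It combines its noisy gradients with the vectors $b_n$ and adds independent Gaussian noise of covariance $C-\sum_{\mathcal K}\nu_nb_nb_n^{\mathrm T}$. Its minimum MSE is therefore no larger than the adversary's.

If (4) fails, there are numbers $t_n$, supported on $\{n\in\mathcal K:\nu_n>0\}$, such that

$$\Big\|C^{-1/2}\sum_nt_nb_n\Big\|^2>\sum_{n:\,t_n\ne0}\frac{t_n^2}{\nu_n}.$$

Scale them so that $|t_n|\le G$. Let the first entry of $g_n$ be $\chi t_n$, where $\chi$ is a uniform sign, and let all other entries be zero. Both observers then see $\chi$ through a scalar Gaussian channel, and the adversary has the larger signal-to-noise ratio. Its minimum MSE for $\chi$ is strictly smaller.

## Appendix B: Proof of Lemma 2

Fix $t>-1/\beta$, and put

$$H_t=H+tA,\qquad\hat A=H_t^{-1/2}AH_t^{-1/2},\qquad\hat B=H_t^{-1/2}B,\qquad W=\hat B\hat B^{\mathrm T}.$$

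The eigenvalues of $\hat A$ are $\gamma/(1+t\gamma)$, where $\gamma$ runs over the eigenvalues of $H^{-1/2}AH^{-1/2}$. Hence

$$0\preceq\hat A\preceq\frac{\beta}{1+\beta t}I.$$

The matrix $B^{\mathrm T}H_t^{-1}B=\hat B^{\mathrm T}\hat B$ has first derivative $-\hat B^{\mathrm T}\hat A\hat B$ and second derivative $2\hat B^{\mathrm T}\hat A^2\hat B$. By cyclicity of the trace,

$$u'=-k\operatorname{tr}(W^k\hat A)\le0,$$

$$u''=2k\operatorname{tr}(W^k\hat A^2)+k\sum_{i=1}^{k-1}\operatorname{tr}(W^i\hat AW^{k-i}\hat A).$$

Work in an eigenbasis of $W$, with eigenvalues $\omega_j\ge0$. The weighted arithmetic–geometric mean inequality gives

$$\operatorname{tr}(W^i\hat AW^{k-i}\hat A)=\sum_{j,j'}\omega_j^i\omega_{j'}^{k-i}\hat A_{jj'}^2\le\sum_{j,j'}\Big(\frac ik\omega_j^k+\frac{k-i}k\omega_{j'}^k\Big)\hat A_{jj'}^2=\operatorname{tr}(W^k\hat A^2).$$

Therefore

$$u''\le k(k+1)\operatorname{tr}(W^k\hat A^2)\le\frac{(k+1)\beta}{1+\beta t}\,(-u').$$

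It follows that $-u'(t)(1+\beta t)^{k+1}$ is nondecreasing. So $-u'(t)$ is at least $|u'(0)|(1+\beta t)^{-k-1}$ for $t\ge0$, and at most this quantity for $t\le0$. Integrating between $0$ and $t$ gives (5) in both cases.

## Appendix C: Proof of Theorem 1

*Positivity.* Suppose that $H_{n-1}\succ0$. The outcome $y_n=1$ adds a PSD matrix. The outcome $y_n=0$ is possible only if $p_n<1$, which implies $kx_n\beta_n<1$. In that case,

$$H_n\succeq(1-x_n\beta_n)H_{n-1}\succ0.$$

Induction proves (6).

*Supermartingales.* For each $j$, define

$$F_j(H)=\operatorname{tr}\big[(A_j^{1/2}H^{-1}A_j^{1/2})^k\big]=\big\|H^{-1/2}A_jH^{-1/2}\big\|_k^k.$$

We claim that, for all $j$ and $n$,

$$\mathbb E[F_j(H_n)\mid y_1,\dots,y_{n-1}]\le F_j(H_{n-1}).\tag{11}$$

This is trivial if $A_n=0$. If $p_n=1$, it follows from the monotonicity in Lemma 2. Otherwise, drop the index $n$ and note that

$$p=x\big(1+k\beta(1-x)\big),\qquad1-p=(1-x)(1-k\beta x).$$

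Both values of $t=y-x$ satisfy $1+k\beta t>0$. Bernoulli's inequality $(1+\beta t)^k\ge1+k\beta t$ gives

$$\mathbb E(1+\beta t)^{-k}\le\frac{p}{1+k\beta(1-x)}+\frac{1-p}{1-k\beta x}=x+(1-x)=1.$$

Taking expectations in (5), with $B=A_j^{1/2}$, proves (11).

*Marginals.* Since $\beta_n\le F_n(H_{n-1})^{1/k}$, Jensen's inequality and (11) give

$$\mathbb E\beta_n\le\big(\mathbb EF_n(H_{n-1})\big)^{1/k}\le F_n(H_0)^{1/k}.$$

This proves (7). Inequality (8) follows because $\|X\|_k\le L^{1/k}\|X\|$ when $X$ has rank at most $L$.

*Derandomization.* We use conditional expectations. Let

$$\Psi_n=\sum_{j\le n}w_jy_j+\sum_{j>n}w_j\Big[x_j+kx_j(1-x_j)F_j(H_n)^{1/k}\Big].$$

By the definition of $p_n$, (11) and Jensen's inequality, the conditional mean of $\Psi_n$ is at most $\Psi_{n-1}$. At each step, choose an outcome of positive probability that minimizes $\Psi_n$. Positivity is preserved, and

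$$\sum_jw_jy_j=\Psi_N\le\Psi_0=\sum_jw_jq_j.$$

## Appendix D: Proof of Theorem 3

Take $d=G=\varphi=h_n=P_n=1$, $\mu_n^2=4\lambda$ and $\nu_{n,l}=0$. Adversary $l$ has a nonempty set $S_l$ of audible devices, with $a_{n,l}=\mathbb 1\{n\in S_l\}$. Its noise variance satisfies $\sigma_l^2<1/(b^2\lambda)$.

If all devices in $S_l$ learn, then (3) at amplitude $\varphi/b$ requires $1\le b^2\lambda\sigma_l^2$, which is false. So in any schedule that is safe at $\varphi/b$, the non-learners meet every $S_l$.

(a) Let $N=2m$, and let $S_l$ run over all subsets of size $m$. A safe schedule has at least $m+1$ non-learners. The point $x_n=1-z_n=1/(1+\lambda m)$ is feasible for **P2**, because $z_n=\lambda mx_n$. Its cost is $2m/(1+\lambda m)$. The ratio exceeds $(1+\lambda m)/2$, and $m\ge\log_4L$.

(b) Let $\lambda=1$. Any set that meets every $S_l$ and jams at full power gives $C_l(s)\ge1$ for all $l$, so it is safe at $\varphi$. The optimum of **P1** is thus the minimum size of such a set. This is the set cover problem with $L$ elements and one set per device. For every fixed $\varepsilon>0$, approximating set cover within $(1-\varepsilon)\ln L$ is NP-hard [19].

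## Appendix E: Proof of Theorem 5

Let $\mathbf A$ be the $M\times N$ channel matrix, and put $U=\mathbf A^{\mathrm T}(\mathbf A\mathbf A^{\mathrm T})^{-1/2}$. The matrix $U$ is distributed as the first $M$ columns of a Haar matrix $O\in SO(N)$. Let $Q_{\mathcal J}$ be the coordinate projection onto a set $\mathcal J$. We use two published facts.

1. Suppose that $M/N\to\alpha$ and $|\mathcal J|/N\to\xi$, with $0<\alpha<\xi<1$. Then the empirical spectral distribution of $U^{\mathrm T}Q_{\mathcal J}U$ converges weakly in probability to a law whose support has left endpoint [21], [22]
$$r_-(\xi)=\sin^2\big(\arcsin\sqrt\xi-\arcsin\sqrt\alpha\big).$$
2. If $F$ is $\kappa$-Lipschitz on $SO(N)$ in the Frobenius norm, then [23, Thm. 5.17]
$$\Pr(F\le\mathbb EF-t)\le\exp\Big(-\frac{(N-2)t^2}{24\kappa^2}\Big).$$

Fix $\xi\in(\alpha,f(\alpha,\theta))$. Then $r_-(\xi)<\theta$, so we can fix $\theta'\in(r_-(\xi),\theta)$.

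For $|\mathcal J|=\lfloor\xi N\rfloor$, let $F_{\mathcal J}(O)$ be the Frobenius distance from $U^{\mathrm T}Q_{\mathcal J}U$ to the set $\{Y:Y\succeq\theta'I\}$. This function is $2$-Lipschitz. Its square is the sum of $(\theta'-\gamma)_+^2$ over the eigenvalues $\gamma$ of $U^{\mathrm T}Q_{\mathcal J}U$.

By the first fact, $\mathbb EF_{\mathcal J}\ge c\sqrt N$ for all large $N$. The constant $c>0$ does not depend on $\mathcal J$, by symmetry. By the second fact,

$$\Pr(F_{\mathcal J}=0)\le\exp\big(-c^2N(N-2)/96\big).$$

Take a union bound over at most $2^N$ sets, and note that enlarging $\mathcal J$ increases $U^{\mathrm T}Q_{\mathcal J}U$. With probability tending to one, no set of size at most $\xi N$ satisfies $U^{\mathrm T}Q_{\mathcal J}U\succeq\theta'I$.

On the other hand, the jammer set of a $\theta$-secure schedule satisfies

$$U^{\mathrm T}Q_{\mathcal J}U\succeq\theta I-(1-\theta)\sigma_1^2(\mathbf A\mathbf A^{\mathrm T})^{-1}.$$

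Since $\alpha<1$, the smallest eigenvalue of the Wishart matrix $\mathbf A\mathbf A^{\mathrm T}$ tends to infinity in probability. The right-hand side therefore dominates $\theta'I$ with probability tending to one, which forces $|\mathcal J|>\xi N$. As $\xi$ can be taken arbitrarily close to $f(\alpha,\theta)$, the bound on the number of jammers follows.

Finally, $\delta_{n,1}\le(UU^{\mathrm T})_{nn}$, and the latter has the $\mathrm{Beta}(M/2,(N-M)/2)$ law. It exceeds $\alpha+\varepsilon$ with probability exponentially small in $N$. A union bound over $n$ completes the proof.
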